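\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathit{not}\ }
\newcommand{\la}{\leftarrow}
\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\SST}{\mathit{SST}}
\newcommand{\SEQ}{\mathit{SEQ}}
\newcommand{\para}{\mathit{para}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\core}{\mathit{core}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\out}{\mathit{out}}
\newcommand{\sigk}{\Sigma^\kappa}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{Paracoherent Argumentation Frameworks meet Normal Logic Programs:\\ A One-to-One Translation and Its Limits}
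\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paracoherent semantics gives a meaning to argumentation frameworks (AFs) without stable extensions and to logic programs without answer sets. Amendola and Ricca proved that the paracoherent extensions of an AF correspond to the paracoherent answer sets of a program of a very special form, and observed that the usual translation in the opposite direction fails. In this paper, we prove the converse correspondence. Every normal program with a classical model can be translated in polynomial time into an AF whose paracoherent extensions, restricted to the program's epistemic atoms, are in bijection with its paracoherent answer sets. We then strengthen their completeness theorem to a characterization: up to auxiliary arguments, polynomial-size AFs represent exactly the nonempty families in $\Sigma_2^P/\mathsf{poly}$. Finally, we determine the price of keeping auxiliary arguments out of the extensions. If none may be accepted, programs with $n$ atoms need $2^{\Theta(n)}$ arguments in the worst case. For normal programs that have an answer set, $(1+o(1))\log_2 n$ accepted auxiliary arguments are necessary and sufficient for polynomial size.
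\end{abstract}

\section{Introduction}

Abstract argumentation and logic programming have been studied side by side since the work of \citet{Dung95}. An argumentation framework (AF) $F$ is turned into a program $P_F$ by writing one rule $a\la\naf c_1,\dots,\naf c_m$ for each argument $a$, where the $c_j$ are the attackers of $a$. The main semantics of $F$ are then matched by semantics of $P_F$ \citep{WuCG09,Caminada15}. The way back is more delicate. The usual construction of an AF from a normal program preserves answer sets, but not the L-stable models, which minimize undefinedness \citep{Caminada15}.

\citet{AR19} extended this picture to \emph{paracoherent} reasoning. They defined the paracoherent extensions of an AF and proved two main results. First, these extensions are the sets of true atoms of the semi-stable models \citep{SakamaI95}, and equally of the semi-equilibrium models \citep{EiterFM10}, of $P_F$. Second, credulous and skeptical reasoning are $\Sigma_2^P$-complete and $\Pi_2^P$-complete, respectively.

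Their correspondence covers only programs with one rule per atom, no positive bodies and no constraints. They also pointed out that the program
\begin{equation}\label{eq:ex}
P=\{\,b\la\naf a;\ \ c\la b,\naf c\,\}
\end{equation}
has two paracoherent answer sets, while the AF usually associated with it has one paracoherent extension. Familiar gadgets do not remove this mismatch. Under stable semantics a constraint is enforced by a self-attacking argument, and such an argument is precisely the kind of defect that paracoherent semantics repairs.

In this paper, we show that the converse correspondence nevertheless holds, and we determine how far it can be pushed.
\begin{enumerate}
\item Every normal program with a classical model, constraints allowed, can be translated in polynomial time into an AF whose paracoherent extensions correspond \emph{one to one} to its semi-equilibrium models. The same holds for semi-stable models (Theorem~\ref{th:main}). For semi-equilibrium models the result extends to head-cycle-free programs, but not to all disjunctive programs unless $\Sigma_2^P=\Sigma_3^P$.

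\item A search problem can be represented by AFs computable in polynomial time if, and only if, its solutions are recognizable in $\Sigma_2^P$ and some solution can be selected by minimizing a polynomially bounded cost. If only the size of the AFs is bounded, the conditions become membership in $\Sigma_2^P/\mathsf{poly}$ and nonemptiness (Theorem~\ref{th:capture}). The two known completeness results are special cases. Moreover, verifying a paracoherent extension is $\Sigma_2^P$-complete (Theorem~\ref{th:ver}).

\item The translation can be made \emph{exact}, so that no auxiliary argument is ever accepted. This takes $2^{\Theta(n)}$ arguments in the worst case, already for programs of size $O(n)$ without positive bodies (Theorem~\ref{th:exact}). For normal programs with $n$ atoms that have an answer set, polynomial size is achievable with $\lceil\log n\rceil+1$ accepted auxiliary arguments, and it requires $\log n-O(\log\log n)$ of them in the worst case (Theorem~\ref{th:threshold}). These lower bounds use no complexity assumption. Logarithmically many suffice for all classically consistent normal programs if, and only if, $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ (Theorem~\ref{th:cond}).
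\end{enumerate}
The idea behind the translation is to place each test inside a block in which every improper repair is strictly more expensive than switching the whole block off.

\section{Preliminaries}

We fix the notation for the two formalisms. Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$.

\subsection{Abstract Argumentation Semantics}

An AF is a finite directed graph $F=(\Ar,\mathit{att})$, whose nodes are called arguments and whose edges are called attacks. For $A\subseteq\Ar$, let $A^+$ be the set of arguments attacked by a member of $A$, and $A^-$ the set of arguments attacking a member of $A$. The set $A$ is \emph{conflict-free} if $A\cap A^+=\emptyset$.

Following \citet{AR19}, $S\subseteq\Ar$ is a \emph{stabilizer} of $A$ if $A^+\cup S^+=\Ar\setminus A$. A stabilizer is \emph{minimal} if none of its proper subsets is a stabilizer of any set. The sets that have a minimal stabilizer are the \emph{paracoherent extensions}, and they form the family $\para(F)$. A set $A$ that has a stabilizer is conflict-free and is not attacked by that stabilizer. Hence
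\begin{equation}\label{eq:largest}
\text{some subset of $S$ is a stabilizer of $A$}\iff\text{$S\setminus A^-$ is a stabilizer of $A$.}
\end{equation}

\begin{definition}[Representation]
An AF $F$ with $X\subseteq\Ar$ \emph{represents} a family $\cM\subseteq 2^X$ if $\{E\cap X\mid E\in\para(F)\}=\cM$. The representation is \emph{one-to-one} if $E\mapsto E\cap X$ is injective on $\para(F)$. The arguments outside $X$ are \emph{auxiliary}, and an auxiliary argument is \emph{active} if it belongs to some paracoherent extension. The representation is \emph{exact} if no argument is active, that is, if $\para(F)=\cM$.
\end{definition}

\subsection{Paracoherent Answer Set Semantics}

A program $P$ is a finite set of rules $r$ of the form
\[
a_1\vee\dots\vee a_l\la b_1,\dots,b_m,\naf c_1,\dots,\naf c_n .
\]
We write $H(r)$, $B^+(r)$ and $B^-(r)$ for the sets of the $a_i$, the $b_i$ and the $c_i$, $\Sigma$ for the set of atoms of $P$, and $\|P\|$ for its size. A rule with $l=0$ is a \emph{constraint}, and $P$ is \emph{normal} if always $l\le1$. A (classical) \emph{model} is a set of atoms satisfying all rules read as implications. The reduct $P^J$ is obtained by deleting the rules with $B^-(r)\cap J\neq\emptyset$ and the negative bodies of the others. An \emph{answer set} is a set $J$ that is a minimal model of $P^J$. The answer sets form $\AS(P)$, and $P$ is \emph{coherent} if it has one.

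A program is \emph{head-cycle-free} if no two distinct atoms of one head depend positively on each other. For such programs, one can check in polynomial time whether a set is a minimal model of a reduct \citep{BenEliyahuD94}.

Let $\sigk=\Sigma\cup\{Ka\mid a\in\Sigma\}$, and let the \emph{gap} of $M\subseteq\sigk$ be $\{Ka\in M\mid a\notin M\}$. Each paracoherent semantics specifies a set of \emph{candidates} and selects those whose gap is $\subseteq$-minimal.

For the \emph{semi-equilibrium models} $\SEQ(P)$, the candidates are the sets $I\cup\{Ka\mid a\in J\}$, where $J$ is a model of $P$ and $I\subseteq J$ is a minimal model of $P^J$. This is the model-theoretic definition; it is equivalent to the one by epistemic transformation \citep{Amendola16}.

For the \emph{semi-stable models} $\SST(P)$, the candidates are the sets $M\cap\sigk$ with $M\in\AS(P^\kappa)$. We need $P^\kappa$ only for normal $P$. Up to tautologies, it is obtained by replacing each rule $r$ with head $a$ and $B^-(r)\ne\emptyset$ by
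\[
\lambda_r\vee Kc_1\vee\dots\vee Kc_n\la b_1,\dots,b_m;\qquad a\la\lambda_r;\qquad \la\lambda_r,c_j\quad(j\in[n]),
\]
where $\lambda_r$ is a new atom. A constraint with $B^-(r)\neq\emptyset$ is replaced by the first of these rules without $\lambda_r$.

We call the members of $\SEQ(P)$ and $\SST(P)$ \emph{paracoherent answer sets}, and we write $\SEQ^{\bf t}(P)$ and $\SST^{\bf t}(P)$ for their restrictions to $\Sigma$. Both families are nonempty if $P$ has a model, and both restrictions equal $\AS(P)$ if $P$ is coherent \citep{Amendola16}. Theorems~3 and~4 of \citet{AR19} state that $\para(F)=\SEQ^{\bf t}(P_F)=\SST^{\bf t}(P_F)$.

\section{Paracoherent Extensions and Minimal Assignments}

In this section, we show that paracoherent extensions can carry out any subset minimization described by Boolean circuits. We begin by merging an extension and its stabilizer into one object.

\begin{definition}[Optimal Set]
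A set $T\subseteq\Ar$ is \emph{dominating} if $T\cup T^+=\Ar$. It is then partitioned into $\core(T)=\Ar\setminus T^+$ and $\gap(T)=T\cap T^+$. A dominating set is \emph{optimal} if its gap is $\subseteq$-minimal among the gaps of all dominating sets.
\end{definition}

\begin{lemma}\label{lem:dom}
The paracoherent extensions of an AF are the cores of its optimal sets.
\end{lemma}
\begin{proof}
If $T$ is dominating, then $\gap(T)$ is a stabilizer of $\core(T)$. If $S$ is a stabilizer of $A$, then $A\cup S$ is dominating, with core $A$ and gap $S\setminus A$. So every gap is a stabilizer and every stabilizer contains a gap, whence the minimal gaps are the minimal stabilizers. Thus the core of an optimal set is a paracoherent extension. Conversely, if $S$ is a minimal stabilizer of $A$, then $S\setminus A=S$, and $A\cup S$ is optimal with core $A$.
\end{proof}

\begin{example}
In the cycle with attacks $(a,b),(b,c),(c,a)$, the set $\{a,b\}$ is dominating, with core $\{a\}$ and gap $\{b\}$. The optimal sets are the three pairs, so the paracoherent extensions are $\{a\}$, $\{b\}$ and $\{c\}$.
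\end{example}

Since $\Ar$ is dominating, $\para(F)$ is never empty. Since optimality is a $\mathsf{coNP}$ property, the existence of a paracoherent extension with a given polynomial-time property can be decided in $\Sigma_2^P$.

We identify an assignment to a set $V$ of variables with its set $\alpha\subseteq V$ of true variables. In this section circuits consist of NOR gates: a gate has value $1$ iff none of its inputs has value $1$. The output is a gate. Every Boolean circuit can be put in this form with linear overhead.

\begin{definition}[Test Framework]
Let $\cC=(C_1,\dots,C_t)$ be a list of circuits over $V$. The AF $F_\cC$ has two mutually attacking arguments $v,\bar v$ for each $v\in V$, and pairwise disjoint \emph{blocks} $Q_i=G_i\cup\{h_i,m_i,y_i\}$, $i\in[t]$, built as follows.
\begin{enumerate}
\item The set $G_i$ consists of \emph{two} disjoint copies of $C_i$. A copy has one argument per gate, attacked by the inputs of that gate (variables in $V$, or gates of the same copy). It also has a \emph{check} argument, attacked by itself and by the output gate of the copy.
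\item The arguments $h_i$ and $m_i$ attack each other, $m_i$ attacks every member of $G_i$, and every member of $G_i\cup\{y_i\}$ attacks $y_i$.
\end{enumerate}
\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex]
\node (h) at (0,0) {$h_i$};
\node (m) at (1.6,0) {$m_i$};
\node[draw,rounded corners,inner sep=7pt] (G) at (5,0) {$G_i$: two copies of $C_i$};
\node (y) at (8.4,0) {$y_i$};
\node (V) at (5,1.3) {$V$};
\path[->] (h) edge[bend left] (m) (m) edge[bend left] (h)
 (m) edge (G) (G) edge (y) (V) edge (G) (y) edge[loop right] (y);
\end{tikzpicture}
\caption{The block $Q_i$ of a test framework.}\label{fig:block}
\end{figure}

A block attacks nothing outside itself and is attacked from outside only by $V$ (Figure~\ref{fig:block}), so it can be analysed in isolation. Given $\alpha\subseteq V$, call $U\subseteq Q_i$ an \emph{$\alpha$-state} if $Q_i\subseteq U\cup(U\cup\alpha)^+$. Its gap is $U\cap(U\cup\alpha)^+$, and its core is $Q_i\setminus(U\cup\alpha)^+$. The sets $\{m_i,g\}$ with $g\in G_i\cup\{y_i\}$ are the \emph{off-states}.

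\begin{lemma}\label{lem:block}
For all $\alpha\subseteq V$ and $i\in[t]$:
\begin{enumerate}
\item every off-state $\{m_i,g\}$ is an $\alpha$-state, with gap $\{g\}$ and core $\{m_i\}$;
\item if $C_i(\alpha)=1$, then exactly one $\alpha$-state has an empty gap;
\item if $C_i(\alpha)=0$, then the gap of every $\alpha$-state other than an off-state properly contains the gap of some off-state.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\{m_i,g\}\cup\alpha$ attacks all of $Q_i$ except $m_i$, which gives (1). Now let $U$ be an $\alpha$-state.

Suppose $m_i\in U$. As $y_i$ must be in $U$ or attacked, $U$ contains some $g\in G_i\cup\{y_i\}$. Every member of $U\setminus\{m_i\}$ is attacked by $m_i$ or by itself. Hence $U=\{m_i,g\}$, or the gap of $U$ properly contains $\{g\}$.

Suppose $m_i\notin U$. Then $h_i\in U$. Consider a copy of $C_i$, with its check argument, that is disjoint from the gap of $U$. An argument of this copy is in $U$ iff it is not attacked by $U\cup\alpha$. By induction along the circuit, the gates of the copy that lie in $U$ are those with value $1$ on $\alpha$. The check argument attacks itself, so it is not in $U$ and must be attacked by the output gate. Thus $C_i(\alpha)=1$.

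Consequently, if $C_i(\alpha)=0$ and $m_i\notin U$, the gap meets both copies and contains two members of $G_i$. This proves (3). If $C_i(\alpha)=1$, a state with an empty gap contains neither $m_i$ nor $y_i$, so it must consist of $h_i$ and the gates with value $1$ in both copies. This set is indeed a state with an empty gap, because the output gates attack the check arguments and $y_i$. This proves (2).
\end{proof}

Let $\fail(\alpha)=\{i\mid C_i(\alpha)=0\}$.

\begin{theorem}\label{th:tests}
The AF $F_\cC$ is a one-to-one representation of the family of all $\alpha\subseteq V$ for which $\fail(\alpha)$ is $\subseteq$-minimal. Its size is linear in $|V|$ plus the total size of the circuits.
\end{theorem}
\begin{proof}
The size bound is clear. Let $T\subseteq\Ar$ and $\alpha=T\cap V$. Then $T$ is dominating iff it meets every pair $\{v,\bar v\}$ and every $T\cap Q_i$ is an $\alpha$-state. In that case $\gap(T)$ is the union of the pairs contained in $T$ and the gaps of these states.

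Call a dominating set $T$ \emph{regular} if it contains no pair, $T\cap Q_i$ has an empty gap for $i\notin\fail(\alpha)$, and $T\cap Q_i$ is an off-state for $i\in\fail(\alpha)$. Every optimal set is regular. Indeed, if $v,\bar v\in T$, then deleting $\bar v$ leaves $\alpha$ unchanged and shrinks the gap. If a block violates its condition, then Lemma~\ref{lem:block} provides an $\alpha$-state with a strictly smaller gap to replace it.

By Lemma~\ref{lem:block}, the gaps of the regular sets with $T\cap V=\alpha$ are precisely the sets
\[
\{g_i\mid i\in\fail(\alpha)\},\qquad\text{with arbitrary } g_i\in G_i\cup\{y_i\}.
\]
All these regular sets have the same core $E_\alpha$, and $E_\alpha\cap V=\alpha$.

Let $T$ be a regular set for $\alpha$. If $\fail(\beta)\subsetneq\fail(\alpha)$, then the regular set for $\beta$ that uses the same $g_i$ has a smaller gap, so $T$ is not optimal. Conversely, if $T$ is not optimal, then some optimal, hence regular, set for some $\beta$ has a smaller gap. Each failed test contributes exactly one argument of its own block to the gap, so $\fail(\beta)\subsetneq\fail(\alpha)$. By Lemma~\ref{lem:dom}, $\para(F_\cC)=\{E_\alpha\mid\fail(\alpha)\text{ is minimal}\}$.
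\end{proof}

Hard constraints can now be simulated.

\begin{corollary}\label{cor:min}
Let $D$ be a satisfiable circuit over $V$, and let further circuits compute a \emph{penalty} $\pi(\alpha)\subseteq[t]$. One can construct in polynomial time a one-to-one representation of the family of those $\alpha$ that satisfy $D$ and have a $\subseteq$-minimal penalty among the assignments satisfying $D$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:tests} to $C_0=D$ and $C_i(\alpha)=D(\alpha)\wedge(i\notin\pi(\alpha))$ for $i\in[t]$. If $D(\alpha)=1$, then $\fail(\alpha)=\pi(\alpha)$. Otherwise $\fail(\alpha)=\{0,\dots,t\}$, which is not minimal because $D$ is satisfiable.
\end{proof}

\section{Relation with Logic Programming}

In this section, we prove the converse of the correspondence of Amendola and Ricca.

\begin{theorem}\label{th:main}
Let $\sigma\in\{\SEQ,\SST\}$. There is a polynomial-time algorithm that maps every normal program $P$ with a classical model to an AF $F^\sigma_P$ such that
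\[
E\mapsto E\cap\sigk\quad\text{is a bijection from }\para(F_P^\sigma)\text{ onto }\sigma(P).
\]
For $\sigma=\SEQ$, the same holds for head-cycle-free programs with a classical model.
\end{theorem}
\begin{proof}
We apply Corollary~\ref{cor:min} with $V=\sigk$, with $D$ recognizing the candidates, and with the gap as penalty. Candidates exist since $P$ has a model. A polynomial-time test yields polynomial-time constructible circuits, so it remains to recognize candidates in polynomial time.

For $\SEQ$, read $I$ and $J$ off the given subset of $\sigk$. Then check that $J$ is a model of $P$, that $I\subseteq J$, and that $I$ is a minimal model of $P^J$. This takes polynomial time for head-cycle-free, and in particular for normal, programs.

For $\SST$, note that $P^\kappa$ is negation-free. It is also head-cycle-free, because each disjunctive head has at most one atom not of the form $Kc$, and no atom $Kc$ occurs in a body. Every minimal model $M$ of $P^\kappa$ satisfies
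\[
\lambda_r\in M\iff B^+(r)\subseteq M\text{ and }Kc\notin M\text{ for all }c\in B^-(r).
\]
Indeed, if the right-hand side holds, then $\lambda_r$ is needed to satisfy the only rule with $\lambda_r$ in its head. If it fails, then $M\setminus\{\lambda_r\}$ is a model. So we extend the given subset of $\sigk$ according to this equivalence, and test whether the result is a minimal model of $P^\kappa$.
\end{proof}

\begin{example}
The program~\eqref{eq:ex} has the models $\{a\}$, $\{b,c\}$, $\{a,c\}$ and $\{a,b,c\}$. The corresponding $\SEQ$-candidates are $\{Ka\}$, $\{b,Kb,Kc\}$, $\{Ka,Kc\}$ and $\{Ka,Kb,Kc\}$, and the first two have minimal gaps. Accordingly, $F_P^{\SEQ}$ has exactly two paracoherent extensions. The block for $Ka$ is off in one of them, and the block for $Kc$ is off in the other.
\end{example}

The assumption of a classical model cannot be dropped, since without one $\SEQ(P)$ is empty, whereas $\para(F)$ never is. Unrestricted disjunction is also out of reach.

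\begin{proposition}
Unless $\Sigma_2^P=\Sigma_3^P$, no polynomial-time algorithm maps every disjunctive program $P$ with a classical model to an AF representing $\SEQ(P)$.
\end{proposition}
\begin{proof}
Deciding whether some member of $\SEQ(P)$ gives a specified truth value to a specified atom is $\Sigma_3^P$-complete \citep{Amendola16}. With such an algorithm, it would suffice to guess a model of $P$ and a suitable optimal set of the AF, which is a $\Sigma_2^P$ computation.
\end{proof}

\section{Computational Complexity}

In this section, we characterize the families of solutions that paracoherent extensions can produce. A \emph{search problem} $R$ assigns to each string $x$ a family $R(x)$ of subsets of $X_x=[p(|x|)]$, where $p$ is a polynomial. We say that $R$ is in $\Sigma_2^P$ if $\{(x,A)\mid A\in R(x)\}$ is.

\begin{definition}[Selector]
A \emph{selector} for $R$ consists of a polynomial $q$ and polynomial-time functions $\cost(x,w)\in\{0,\dots,q(|x|)\}$ and $\out(x,w)\subseteq X_x$, defined for $w\in\{0,1\}^{q(|x|)}$, such that $\out(x,w)\in R(x)$ whenever $w$ minimizes $\cost(x,\cdot)$.
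\end{definition}

This notion is modelled on the optimization classes of \citet{ChenT95}. A selector has to find some solution, and it need not reach all of them.

\begin{theorem}\label{th:capture}
\begin{enumerate}
\item For a search problem $R$, there is a polynomial-time map $x\mapsto F_x$ with $F_x$ representing $R(x)$ if, and only if, $R$ is in $\Sigma_2^P$ and has a selector.
\item A sequence of families $\cM_n\subseteq2^{[n]}$ is represented by AFs of size polynomial in $n$ if, and only if, every $\cM_n$ is nonempty and $\{(1^n,A)\mid A\in\cM_n\}$ is in $\Sigma_2^P/\mathsf{poly}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Suppose that the map exists. Then $R$ is in $\Sigma_2^P$ by Lemma~\ref{lem:dom}. For the selector, let $w$ encode a set $T$ of arguments of $F_x$, with output $X_x\setminus T^+$. Its cost is $|\gap(T)|$ if $T$ is dominating, and $|\Ar|+1$ otherwise. A set of least cost is optimal, so its output is in $R(x)$.

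Conversely, let $R$ have a selector, and let $A\in R(x)$ iff $\exists y\,\forall z\,\varphi(x,A,y,z)$, where $\varphi$ is a polynomial-time predicate and $y,z$ have polynomial lengths. We apply Corollary~\ref{cor:min} to assignments that encode tuples $(O,A,y,z,w,s)$. Here $O\subseteq X_x$ is encoded by the variables $X_x$, the other components by new variables, and $s$ is a bit. Let $\Lambda(A,y)$ be the set of true literals over the variables encoding $A$ and $y$. The circuit $D$ accepts two kinds of tuples:
\begin{itemize}
\item \emph{claims}, where $s=1$ and $O=A$, with penalty $\Lambda(A,y)\cup\{0,1,\dots,q(|x|)\}$;
\item \emph{refutations}, where $s=0$, $\varphi(x,A,y,z)$ is false and $O=\out(x,w)$, with penalty $\Lambda(A,y)\cup\{1,\dots,\cost(x,w)\}$.
\end{itemize}
Tuples with different pairs $(A,y)$ have incomparable penalties, so we may fix $(A,y)$. If $\varphi(x,A,y,z)$ holds for all $z$, then there are only claims. They are all minimal, and they have $O=A\in R(x)$. Otherwise, the minimal tuples are the refutations in which $w$ has least cost, and they have $O\in R(x)$ by the definition of a selector. Every member of $R(x)$ arises in the first case. Hence the AF represents $R(x)$.

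(2) For necessity, take the AF as advice and use Lemma~\ref{lem:dom}. For sufficiency, repeat the construction with the advice built into $\varphi$, with cost $0$, and with a fixed member of $\cM_n$ as the value of $\out$.
\end{proof}

\begin{example}
Given a language $\mathcal L\in\Sigma_2^P$, let $R(x)=\{\{1\},\{2\}\}$ if $x\in\mathcal L$, and $R(x)=\{\{2\}\}$ otherwise. The constant output $\{2\}$ gives a selector. In $F_x$, argument $1$ is credulously accepted iff $x\in\mathcal L$, and argument $2$ is skeptically accepted iff $x\notin\mathcal L$. This recovers Theorem~5 of \citet{AR19}.
\end{example}

For acceptance, paracoherent semantics has the same complexity as the semi-stable and stage semantics of AFs. The agreement does not extend to verification, which is $\mathsf{coNP}$-complete for those two \citep[Table~1]{DvorakW11}, unless the polynomial hierarchy collapses.

\begin{theorem}\label{th:ver}
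Deciding whether $A\in\para(F)$ is $\Sigma_2^P$-complete, even for $A=\emptyset$.
\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:dom}. For hardness, consider $\exists Y\forall Z\,\neg\psi$, where $\psi$ is a CNF and $Y,Z\neq\emptyset$. The arguments are the literals, the clauses, and $r$. Complementary literals attack each other. Each clause is attacked by itself and by its literals. Each $Y$-literal attacks itself and $r$. Finally, $r$ attacks itself, the $Z$-literals and the clauses.

The gap of every dominating set contains a set $\beta$ of $Y$-literals with one literal per variable. A dominating set has gap exactly $\beta$ iff it consists of $\beta$ and one literal for each variable in $Z$, and these literals together satisfy $\psi$. Such a set has a nonempty core. So, if every $\beta$ extends to a model of $\psi$, then all optimal sets have nonempty cores. If some $\beta$ does not, then the dominating set $\beta\cup\{r\}$ is optimal, and its core is empty.
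\end{proof}

\section{The Role of Auxiliary Arguments}

The identity $\para(F)=\SEQ^{\bf t}(P_F)$ involves no filtering, whereas Theorem~\ref{th:main} discards auxiliary arguments. In this section, we study to what extent this can be avoided. We bound only the size of the AFs, and not the time needed to find them.

\subsection{Exact Representations}

Fix an alphabet $\Gamma$, a set $V$ of variables and \emph{scopes} $e_1,\dots,e_m\subseteq V$. A \emph{tuple} is a pair $(j,\tau)$ with $\tau\in\Gamma^{e_j}$. The monotone function CSP-SAT \citep{GoosP14} has one input bit per tuple. It accepts a set $U$ of tuples iff some $\alpha\in\Gamma^V$ satisfies $(j,\alpha|_{e_j})\in U$ for all $j$. We use the theorem of \citet{PitassiR17}: for infinitely many $n$, there are such functions with $n$ tuples, and with alphabet and scopes of size $O(1)$, whose monotone formulas have size $2^{\Omega(n)}$.

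\begin{theorem}\label{th:exact}
\begin{enumerate}
\item Every nonempty $\cM\subseteq2^X$ has an exact representation with $|X|+|\cM|$ arguments. In particular, if a program $P$ with $n$ atoms has a classical model, then $\SEQ^{\bf t}(P)=\para(F)$ for an AF with at most $n+2^n$ arguments.
\item For infinitely many $n$, there is a coherent normal program $P$ of size $O(n)$, without positive bodies and constraints, such that every AF with $\para(F)=\SEQ^{\bf t}(P)$ has $2^{\Omega(n)}$ arguments.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Add to $X$ an argument $s_M$ for each $M\in\cM$. It attacks $X\setminus M$ and all arguments $s_{M'}$, itself included. Every dominating set has some $s_M$ in its gap. The set $M\cup\{s_M\}$ is dominating with gap $\{s_M\}$, and every dominating set with this gap has core $M$.

(2) Take a function $f$ as above, with set of tuples $X_0$. We may assume that $|\Gamma|\ge2$ and that every variable lies in a scope. We may also assume that each scope has at least two variables: padding a scope with new variables multiplies the number of tuples by a constant, and the old function is recovered by identifying inputs.

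The atoms of $P$ are the tuples and the atoms $g_{v,q}$ with $v\in V$ and $q\in\Gamma$. Each $g_{v,q}$ heads one rule, whose body consists of $\naf g_{v,q'}$ for all $q'\neq q$. Each tuple $(j,\tau)$ heads the rules $(j,\tau)\la\naf g_{v,\tau(v)}$, one for each $v\in e_j$. The answer sets are
\[
M_\alpha=\{g_{v,\alpha(v)}\mid v\in V\}\cup\{(j,\tau)\mid\tau\neq\alpha|_{e_j}\},\qquad\alpha\in\Gamma^V .
\]
Thus $f(U)=1$ iff $X_0\setminus U$ is contained in an answer set.

Let $F$ have $N$ arguments and $\para(F)=\AS(P)$. For uniformly random $\alpha$, a given tuple is missing from $M_\alpha$ with probability at most $|\Gamma|^{-2}$, while any given atom is present with probability at least $|\Gamma|^{-1}$. So each tuple shares an extension with each atom. Since extensions are conflict-free, no extension attacks a tuple.

We claim that $A\subseteq X_0$ is contained in an extension iff $\Ar\setminus A^-$ is dominating. If $A\subseteq\core(T)$ for a dominating set $T$, then $\Ar\setminus A^-$ contains $T$ and is dominating. Conversely, if $\Ar\setminus A^-$ is dominating, choose an optimal $T$ with $\gap(T)\subseteq\gap(\Ar\setminus A^-)$. Neither $\gap(T)$ nor the extension $\core(T)$ attacks $A$, so $A\subseteq\core(T)$.

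Applying the claim to $A=X_0\setminus U$, we obtain
\[
f(U)=\bigwedge_{y\in\Ar}\ \bigvee_{z\in\{y\}\cup\{y\}^-}\ \bigwedge_{t\in\{z\}^+\cap X_0}(t\in U).
\]
This is a monotone formula of size $O(N^2n)$. Hence $N=2^{\Omega(n)}$.
\end{proof}

The programs in (2) differ from those of the form $P_F$ only in that an atom may head several rules.

\subsection{Representations with Few Active Arguments}

For coherent programs, polynomial size becomes possible at about $\log n$ active arguments. The representations in this subsection are not required to be one-to-one.

\begin{theorem}\label{th:threshold}
\begin{enumerate}
\item For every coherent normal program $P$ with $n\geq1$ atoms, $\SEQ^{\bf t}(P)$ has a representation of size polynomial in $\|P\|$ with at most $\lceil\log n\rceil+1$ active arguments.
\item There are coherent normal programs $P_n$ of size $O(n)$, with $4n+4$ atoms, such that every representation of $\SEQ^{\bf t}(P_n)$ with $N$ arguments, $k$ of them active, satisfies
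\[
2^k(k+\log N)^4=\Omega(n).
\]
In particular, $N=n^{O(1)}$ implies $k\ge\log n-4\log\log n-O(1)$.
\end{enumerate}
\end{theorem}

We prove the upper bound in a more general form. A \emph{choice system} consists of disjoint nonempty finite domains $D_i$, $i\in I$, of \emph{values}, a set of \emph{clauses}, each of which is a set of values, a set $X\subseteq I$, and a value $\bot_x\in D_x$ for each $x\in X$. A \emph{solution} $\theta$ contains exactly one value from each domain and meets every clause. Its output is $\out(\theta)=\{x\in X\mid\bot_x\notin\theta\}$.

\begin{lemma}\label{lem:choice}
If a choice system with $I\ne\emptyset$ has a solution, then the family of its outputs has a representation of polynomial size with at most $\lceil\log|I|\rceil+1$ active arguments.
\end{lemma}
\begin{proof}
We may assume that every domain is also a clause. Fix the output $A_0$ of some solution. Let $b=\lceil\log|I|\rceil$, and let $J\mapsto i(J)$ map the subsets of $[b]$ onto $I$. The AF is given by the following table.
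\begin{center}
\begin{tabular}{ll}
\hline
argument & its attackers\\
\hline
$m$ & $h$\\
$h$ & itself, $m$\\
$s_j$, for $j\in[b]$ & itself, $m$\\
$w_j$, for $j\in[b]$ & $s_j$\\
each value & $h$, $m$\\
each clause & itself, $m$, the values it contains\\
$o_x$, for $x\in X$ & itself, $m$, the values in $D_x\setminus\{\bot_x\}$\\
$x\in X$ & $o_x$, and also $m$ if $x\notin A_0$\\
$y_{J,d}$, for $J\subseteq[b]$, $d\in D_{i(J)}$ & itself, $h$, all clauses, the values in $D_{i(J)}\setminus\{d\}$,\\
 & $s_j$ for $j\in J$, and $w_j$ for $j\notin J$\\
\hline
\end{tabular}
\end{center}
Every dominating set contains $h$ or $m$. Hence an auxiliary argument other than $m,w_1,\dots,w_b$ lies in the gap of every dominating set that contains it. So at most $b+1$ arguments are active.

\emph{Every output is represented.} For a solution $\theta$, the set
\[
T_\theta=\{h,s_1,\dots,s_b\}\cup\theta\cup\{o_x\mid\bot_x\in\theta\}\cup\out(\theta)
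\]
is dominating with core $\out(\theta)$. Let $T$ be dominating with $\gap(T)\subseteq\gap(T_\theta)$. Then $T$ contains no clause, no $y_{J,d}$, and no value outside $\theta$.

Suppose $m\in T$, and put $J=\{j\mid w_j\in T\}$. Neither $m$ nor any $w_j$ is in $\gap(T_\theta)$, so $h\notin T$ and $s_j\notin T$ for $j\in J$. If $d$ is the value of $\theta$ in $D_{i(J)}$, then $y_{J,d}\notin T\cup T^+$, a contradiction. So $m\notin T$. Domination now forces $T$ to contain $h$, all $s_j$, all of $\theta$, and each $o_x$ with $\bot_x\in\theta$. Thus $\gap(T)=\gap(T_\theta)$, and $T_\theta$ is optimal.

\emph{Only outputs are represented.} Let $T$ be optimal. If a member of $T\setminus\{o_x\}$ attacks $o_x$, then $o_x\notin T$. Otherwise we could delete $o_x$, add $x$ if it has become unattacked, and obtain a smaller gap. In particular, if $m\in T$, then no $o_x$ is in $T$, and $\core(T)\cap X=A_0$.

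Let $m\notin T$, so that $h,s_1,\dots,s_b\in\gap(T)$. Suppose that $T$ contains a set $G$ consisting either of one clause or of two values from one domain $D_i$. Choose $J$ arbitrarily in the first case, and with $i(J)=i$ in the second. Put
\[
T'=\{m\}\cup A_0\cup G\cup\{w_j\mid j\in J\}\cup\{s_j\mid j\notin J\}.
\]
The arguments $y_{J,d}$ are attacked by $G$, and the arguments $y_{J',d}$ with $J'\ne J$ are attacked by some $s_j$ or $w_j$ in $T'$. All other arguments are in $T'$ or are attacked by $m$ or some $s_j\in T'$. So $T'$ is dominating, and $\gap(T')=G\cup\{s_j\mid j\notin J\}\subseteq\gap(T)\setminus\{h\}$. This contradicts optimality.

Hence $T$ contains no clause and at most one value from each domain. Since all clauses are then attacked by values in $T$, these values form a solution $\theta$. Moreover, $o_x\in T$ iff $\bot_x\in\theta$. Therefore $\core(T)\cap X=\out(\theta)$.
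\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}(1)]
Let $I=X=\Sigma$ and $D_a=\{\bot_a\}\cup\{(r,l)\mid r\in P,\ H(r)=\{a\},\ l\in[n]\}$. The value $(r,l)$ says that $a$ is derived by $r$ at stage $l$. For each rule $r$, take the clause
\[
\{\bot_b\mid b\in B^+(r)\}\cup\bigcup_{a\in H(r)\cup B^-(r)}(D_a\setminus\{\bot_a\}).
\]
For each $d=(r,l)\in D_a$, take the clauses $(D_a\setminus\{d\})\cup\{\bot_c\}$ for $c\in B^-(r)$, and $(D_a\setminus\{d\})\cup\{(r',l')\in D_b\mid l'<l\}$ for $b\in B^+(r)$.

The first group says that the output $M$ is a model of $P$. The second says that each atom of $M$ is derived by a rule of $P^M$ from atoms of $M$ with earlier stages. So the outputs are exactly the answer sets, and Lemma~\ref{lem:choice} applies.
\end{proof}

For the lower bound, let $L=\{x_i,\bar x_i\mid i\in[n]\}$, and let $L_\alpha\subseteq L$ be the set of literals true under $\alpha\in\{0,1\}^n$. A family is \emph{flagged} if it has the form
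\[
\{R\cup\{p\}\cup L_\alpha\mid\alpha\in\mathcal G\}\ \cup\ \{R\cup\{\bar p\}\cup L\},
\]
where $\mathcal G\subseteq\{0,1\}^n$ and $R$ is a fixed set disjoint from $L\cup\{p,\bar p\}$.

Let $F$ represent a flagged family with $k$ active arguments. Some extension contains $L$, so there are no attacks inside $L$. The \emph{frame} of an extension $E$ is $E\setminus L$, and there are at most $2^{k+1}$ frames. For a frame $W$ and $\alpha\in\{0,1\}^n$, put $W[\alpha]=W\cup L$ if $\bar p\in W$. Otherwise put $W[\alpha]=W\cup L_{\alpha'}$, where $\alpha'$ is obtained from $\alpha$ by flipping each coordinate whose true literal is attacked by $W$.

\begin{lemma}\label{lem:frame}
If a paracoherent extension $E$ with frame $W$ has a stabilizer $S$ that does not attack $L_\alpha$, then $E=W[\alpha]$.
\end{lemma}
\begin{proof}
This is clear if $\bar p\in W$. Otherwise $E=W\cup L_\beta$ for some $\beta$. A literal of $L_\alpha$ is missing from $E$ iff it is attacked by $E\cup S$. Neither $L$ nor $S$ attacks it, so this happens iff it is attacked by $W$.
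\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}(2)]
Let $P^0_n$ consist of the following rules, for $i\in[n]$:
\[
p\la\naf\bar p;\quad \bar p\la\naf p;\quad x_i\la\naf\bar x_i;\quad \bar x_i\la\naf x_i;\quad x_i\la\bar p;\quad\bar x_i\la\bar p .
\]
We obtain $P_n$ by adding, for $i\in[n]$ and $b\in\{0,1\}$,
\[
r_{0,0};\quad r_{i,b}\la r_{i-1,b},\bar x_i;\quad r_{i,1-b}\la r_{i-1,b},x_i;\quad r_{0,1}\la r_{n,1};\quad\la\naf r_{0,1}.
\]
Given $L_\alpha$, the atom $r_{0,1}$ is derivable iff $\alpha$ is \emph{odd}, that is, has an odd number of ones. In that case all atoms $r_{i,b}$ are derivable, and they are also all derivable from $L$. So $\AS(P_n)$ is the flagged family in which $R$ is the set of all $r_{i,b}$ and $\mathcal G$ is the set of odd vectors.

Let $F$ represent this family, and put $q=2^{k+1}$. We partition the odd vectors into at most $q(N+2)^q$ classes and show that each class is small.

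\emph{Step 1: the classes.} For each odd $\alpha$, fix an extension $E_\alpha=W_\alpha\cup L_\alpha$ with frame $W_\alpha$, and a minimal stabilizer $S_\alpha$ of $E_\alpha$. An \emph{obstacle} for a pair $(E,S)$ is an argument outside $E\cup E^+\cup(S\setminus E^-)^+$. Give each frame $W'$ one of the following labels:
\begin{itemize}
\item \emph{conflict}, if $W'[\alpha]$ is not conflict-free;
\item otherwise, an obstacle for $(W'[\alpha],S_\alpha)$, if there is one;
\item otherwise, \emph{tie}.
\end{itemize}
In a tie, $S_\alpha\setminus W'[\alpha]^-$ is a stabilizer of $W'[\alpha]$, and it equals $S_\alpha$ by minimality. Hence $W'[\alpha]$ is then a paracoherent extension that is not attacked by $S_\alpha$. Two odd vectors are in the same class if they have the same frame $W_\alpha$ and the same labelling.

Fix a class $\cA$ with $|\cA|\ge2$ and common frame $W$. Let $J\subsetneq[n]$ be the set of coordinates on which $\cA$ is constant. Call $\gamma\in\{0,1\}^n$ \emph{compatible} if it agrees with $\cA$ on $J$. For compatible $\gamma$, each literal of $L_\gamma$ lies in some $E_\alpha$ with $\alpha\in\cA$. So $W\cup L_\gamma$ is conflict-free.

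\emph{Step 2: ties preserve parity.} Let $W'$ be labelled tie, and let $\alpha\in\cA$ and $i\notin J$. The literal of index $i$ that is false under $\alpha$ lies outside $E_\alpha$ and is attacked neither by $W$ nor by $L$. So it is attacked by $S_\alpha$, and it is not in $W'[\alpha]$. It follows that $p\in W'$ and that $W'$ does not attack the true literal of index $i$. Both values occur at coordinate $i$ in $\cA$, so $W'$ attacks no literal with index outside $J$.

Consequently, one fixed set of coordinates is flipped in forming $W'[\gamma]$, for all compatible $\gamma$. This set has even size, because for $\alpha\in\cA$ the vector $\alpha$ is odd and $W'[\alpha]$ is an extension. Thus, if $\gamma$ is compatible and $W'[\gamma]$ is an extension, then $\gamma$ is odd.

\emph{Step 3: a test for the class.} Let $S(\gamma)$ be the set of arguments $z$ with two properties. First, $z$ does not attack $W\cup L_\gamma$. Second, whenever $z$ attacks the obstacle labelling a frame $W'$, it also attacks $W'[\gamma]$. Let $D(\gamma)=1$ iff the following conditions hold:
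\begin{enumerate}
\item[(a)] $\gamma$ is compatible;
\item[(b)] every argument outside $W\cup L_\gamma$ is attacked by $W\cup L_\gamma\cup S(\gamma)$;
\item[(c)] for each $W'$ labelled conflict, $W'[\gamma]$ is not conflict-free;
\item[(d)] for each $W'$ labelled by an obstacle $y$, we have $y\notin W'[\gamma]\cup W'[\gamma]^+$.
\end{enumerate}
For $\alpha\in\cA$, the definition of an obstacle gives $S_\alpha\subseteq S(\alpha)$. Hence (b) holds, and so $D(\alpha)=1$.

Conversely, let $D(\gamma)=1$. By (a) and (b), $S(\gamma)$ is a stabilizer of $W\cup L_\gamma$. It therefore contains a minimal stabilizer of some paracoherent extension. By Lemma~\ref{lem:frame}, this extension is $W'[\gamma]$ for some frame $W'$. The label of $W'$ is not conflict, by (c). Nor is it an argument $y$: by (d) and the definition of $S(\gamma)$, such a $y$ would be an obstacle for $(W'[\gamma],S(\gamma))$, contrary to~\eqref{eq:largest}. So the label is tie, and $\gamma$ is odd by Step~2.

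\emph{Step 4: counting.} Membership of a fixed argument in $W\cup L_\gamma$ or in $W'[\gamma]$ is a constant or a literal in the bits of $\gamma$. So ``$z\in S(\gamma)$'' is a CNF, and (b) is an AND of ORs of CNFs. Conditions (a) and (d) are conjunctions of literals and constants. Condition (c) is a CNF, since a conflict in $W'[\gamma]$ must involve $W'$ and one literal. Hence $D$ has an AND/OR circuit of depth $4$ and size $(Nq)^{O(1)}$.

By the theorem of \citet{Hastad14}, see also \citet{IMP12}, an unbounded fan-in circuit of fixed depth $d$ and size $s$ agrees with parity on at most a fraction $\frac12+2^{-\Omega(n/(\log s)^{d-1})}$ of all inputs. Our circuit rejects all even vectors and accepts $\cA$. So, for an absolute constant $0<c\le1$,
\[
|\cA|\le2^{\,n-cn/\log^3(Nq)} .
\]
This also holds for classes with one element. The classes cover the $2^{n-1}$ odd vectors, whence
\[
q\log(N+2)+\log q+1\ \ge\ cn/\log^3(Nq).
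\]
As $q=2^{k+1}$, we obtain $2^k(k+\log N)^4=\Omega(n)$. For the last assertion of the theorem we may assume $k\le\log n$, and then $k+\log N=O(\log n)$.
\end{proof}

Whether a logarithmic bound extends to incoherent programs is equivalent to a standard question in complexity theory.

\begin{theorem}\label{th:cond}
The families $\SEQ^{\bf t}(P)$, for all normal programs $P$ with a classical model, have representations of size $\|P\|^{O(1)}$ with $O(\log\|P\|)$ active arguments if, and only if, $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.
\end{theorem}
\begin{proof}
If $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, then $\Sigma_2^P\subseteq\mathsf{NP/poly}$. Membership in $\SEQ^{\bf t}(P)$ is in $\Sigma_2^P$ by Theorem~\ref{th:main} and Lemma~\ref{lem:dom}. So $\SEQ^{\bf t}(P)$ is the restriction to $\Sigma$ of the models of a CNF of polynomial size. A CNF is a choice system whose values are its literals, and Lemma~\ref{lem:choice} applies.

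For the converse, we use a universal formula in the manner of \citet{Cadoli97}. The CNF $\varphi_m$ has a variable $f$, a variable $v_\ell$ for each literal $\ell$ over $m$ propositional letters, and variables $u_c,u'_c$ for each clause $c$ of at most three such literals. Its clauses are
\[
u_c\vee u'_c,\qquad v_\ell\vee v_{\bar\ell},\qquad\neg f\vee v_\ell,\qquad f\vee\neg v_\ell\vee\neg v_{\bar\ell},\qquad f\vee u'_c\vee\bigvee_{\ell\in c}v_\ell .
\]
For a 3-CNF $\psi$ over these letters, let $\alpha_\psi$ be the model of $\varphi_m$ whose true variables are $f$, all $v_\ell$, the $u_c$ with $c\in\psi$, and the $u'_c$ with $c\notin\psi$. A smaller model must keep these $u_c$ and $u'_c$ and drop $f$. Such models correspond to the satisfying assignments of $\psi$. So $\alpha_\psi$ is minimal iff $\psi$ is unsatisfiable.

Number the variables of $\varphi_m$ by $[n]$. Add to $P^0_n$ the rules
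\[
\la p,\bar p;\quad\la p,x_i,\bar x_i;\quad e_i\la p,x_i,\naf e_i;\quad e\la p,\naf e;\quad e'\la\bar p,\naf e'\qquad(i\in[n]).
\]
For each clause of $\varphi_m$, also add the constraint whose body consists of $p$ and the members of $L$ complementary to the literals of the clause. Call the result $P$.

The candidates of $P$ are of two kinds. Those of the first kind have true atoms $\{\bar p\}\cup L$, and their least gap is $\{Ke'\}$. Those of the second kind have true atoms $\{p\}\cup L_\alpha$ for a model $\alpha$ of $\varphi_m$, and for given $\alpha$ their least gap is $\{Ke\}\cup\{Ke_i\mid\alpha_i=1\}$. Hence $\SEQ^{\bf t}(P)$ is the flagged family with $R=\emptyset$ and with $\mathcal G$ the set of minimal models of $\varphi_m$.

Let $F$ represent this family. By Lemma~\ref{lem:frame}, a stabilizer $S$ of $W\cup L_\alpha$ is minimal iff no proper subset of $S$ is a stabilizer of $W'[\alpha]$ for any frame $W'$. By~\eqref{eq:largest}, this can be tested with one polynomial-time check for each $W'$ and each set $S\setminus\{s\}$, $s\in S$. Take $F$ and its at most $2^{k+1}$ frames as advice. Then $\alpha_\psi\in\mathcal G$ is certified by guessing a frame $W$ and a minimal stabilizer $S$ of $W\cup L_{\alpha_\psi}$. If $F$ has polynomial size and $k=O(\log\|P\|)$, this puts unsatisfiability of 3-CNFs in $\mathsf{NP/poly}$.
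\end{proof}

\section{Related Work}

We first discuss translations involving logic programs, and then work on the expressiveness of argumentation semantics.

\subsection{Paracoherent Semantics and Logic Programs}

The closest work is that of \citet{AR19}, to whom stabilizers and paracoherent extensions are due. Their completeness theorem reduces a single query on a normal program to a single query on an AF. Theorem~\ref{th:main} preserves the whole family of models, one to one, and we know of no earlier translation that does so for paracoherent answer sets. The complexity of these semantics on programs was analysed by \citet{Amendola16}. For the related mismatch between L-stable models and semi-stable extensions \citep{Caminada15}, \citet{Alcantara24} obtain a correspondence by moving to frameworks with collective attacks. We remain within Dung's frameworks. On the other hand, our translation passes through circuits and does not preserve the rule structure of the program.

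Stage numbers, as used in Theorem~\ref{th:threshold}(1), are a standard description of answer sets \citep{BenEliyahuD94}. Relating the size of representations to non-uniform complexity classes is an established method \citep{Cadoli97}, and \citet{LifschitzR06} used circuit complexity to give a conditional lower bound for translating programs into formulas without new atoms. The two circuit lower bounds that we use are cited results. Our contribution there is the extraction of shallow circuits from an AF.

\subsection{Comparison with Argumentation Semantics}

Exact and one-to-one representations follow the exact and faithful translations of \citet{DvorakW11}. Literal pairs and clause arguments are standard gadgets \citep{DimopoulosT96}. An argument that switches off a framework and supplies a fallback extension also appears in the constructions of \citet{DvorakW11}. Our blocks add the argument $y_i$, which makes the off-states available with every singleton gap in $G_i$, and the second copy of the circuit, which makes improper repairs strictly worse.

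Corollary~\ref{cor:min} also yields polynomial-time one-to-one translations of the preferred, semi-stable and stage semantics into the paracoherent one. Indeed, each of them minimizes $\Ar\setminus A$ or $\Ar\setminus(A\cup A^+)$ over the admissible or the conflict-free sets $A$. These three semantics realize only certain antichains exactly \citep{Dunne15}, whereas paracoherent semantics realizes every nonempty family by Theorem~\ref{th:exact}(1). When auxiliary arguments may be projected away and size is not restricted, universality results for preferred and semi-stable labellings are due to \citet{Dyrkolbotn14}.

\section{Conclusion}

We have shown that paracoherent reasoning in AFs and in classically consistent normal programs can be translated in both directions in polynomial time, with a one-to-one translation from programs to AFs. We have also characterized the families that AFs represent in polynomial time and in polynomial size. Accepted auxiliary arguments are essential for such results. Without them the size is exponential in the worst case, and for coherent normal programs the threshold for polynomial size is $(1+o(1))\log n$ of them.

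Two questions remain. The representations of Theorem~\ref{th:capture} need not be one-to-one, and we do not know a characterization of the search problems that have one-to-one representations. It is also open whether the $\log\log n$ gap in Theorem~\ref{th:threshold} can be closed.

\end{document}
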